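# Non-stationary Constrained MDPs: Optimal Rates and the Price of Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic constrained Markov decision processes whose rewards, costs and transitions change over time. The learner has bandit feedback and is charged in every episode for suboptimality and for constraint violation, with no cancellation across episodes. Suppose that the $T$ episodes form $L$ stationary segments, have total variation $\Delta$, and have Slater margin $\zeta$. We give a polynomial-time algorithm that knows neither $L$ nor $\Delta$ and has dynamic regret $\widetilde O\big(\zeta^{-2/3}\min\{\sqrt{LT},\ \sqrt T+\Delta^{1/3}T^{2/3}\}\big)$. If $\zeta$ is also unknown, the leading factor is $\zeta^{-1}$. The dependence on $T$, $L$ and $\Delta$ is optimal, whereas the best earlier bound for an unknown budget grew as $T^{8/9}$. We prove that the factor $\zeta^{-2/3}$ cannot be improved, although a learner that knows $L$ pays only $\zeta^{-1/2}$. Thus adaptation has a polynomial price, in contrast to unconstrained reinforcement learning. Without a margin, the minimax rates for known budgets are $L^{1/3}T^{2/3}$ and $\Delta^{1/4}T^{3/4}$, and no bound of this form is attainable for unknown budgets.

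## 1 Introduction

A constrained Markov decision process (CMDP) asks an agent to maximize reward while keeping expected costs below given limits (Altman, 1999). It is a standard model for safety and resource requirements in reinforcement learning (RL). In many applications the environment drifts, so a policy that was safe and optimal yesterday may be neither today. The amount of drift is rarely known in advance.

Without constraints, this ignorance is harmless: Wei and Luo (2021) attain the optimal dynamic regret with no knowledge of the non-stationarity budget. With constraints, existing algorithms either take the budget as input (Ding and Lavaei, 2023) or have regret of order $\Delta^{1/3}T^{8/9}$ (Wei et al., 2023). To our knowledge, it has remained open whether optimal rates are attainable in CMDPs without prior knowledge.

In this work, we answer this question for tabular CMDPs. The answer depends on the Slater margin $\zeta$, the amount by which some policy satisfies the constraints in each episode. For a fixed positive margin the optimal rates are attainable. As the margin shrinks, a polynomial gap opens between learners that know the budget and learners that do not. At zero margin, adaptation is impossible.

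### 1.1 Main Contributions and Novelties

**1. Minimax rates when the budget is known (Section 4).** We determine the minimax dynamic regret as a function of $T$, the margin, and either $L$ or $\Delta$, up to logarithmic factors.

**2. An optimal algorithm when the budget is unknown (Sections 5.1 and 5.2).** We improve the exponent of $T$ from $8/9$ to $2/3$, under a criterion that forbids cancellation. The algorithm pools evidence from many changes, each of which is too small to detect alone. This reduces the dependence on the margin from $\zeta^{-1}$ to $\zeta^{-2/3}$.

**3. The price of adaptation (Section 5.3).** Any guarantee $C\sqrt{LT}$ that holds for all $L$ must have $C=\Omega(\zeta^{-2/3})$. At zero margin, an algorithm with violation $B$ on stationary instances has linear regret on an instance with $O(B)$ changes. Both lower bounds hold with two actions and full information.

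| Budget | Margin $\zeta>0$ | No margin |
|---|---|---|
| $L$ known | $\sqrt{LT/\zeta}$ | $L^{1/3}T^{2/3}$ |
| $\Delta$ known | $(\Delta/\zeta)^{1/3}T^{2/3}$ | $\Delta^{1/4}T^{3/4}$ |
| Unknown | $\zeta^{-2/3}\min\{\sqrt{LT},\sqrt T+\Delta^{1/3}T^{2/3}\}$ | impossible (Theorem 4) |

*Table 1: Dynamic regret when $\zeta$ is known. In the first two rows, the minimax rate at margin $\zeta$ is the smaller of the two entries. In the last row, $\zeta^{-2/3}$ is the best factor for a bound of that shape. We omit logarithms and polynomial factors in the size of the CMDP, which we have not optimized.*

### 1.2 Related Work

**Stationary constrained RL.** Efroni et al. (2020) obtain $\widetilde O(\sqrt T)$ regret and violation without cancellation and without a margin. Theorem 2 shows that two changes already rule out such a guarantee.

**Non-stationary unconstrained learning.** The rate $\Delta^{1/3}T^{2/3}$ is due to Besbes et al. (2014). Randomly scheduled multi-scale tests were developed by Auer et al. (2019), Chen et al. (2019) and Wei and Luo (2021). We use this schedule in the form of Jiang et al. (2023), where a committed policy is audited by tests of accuracy $\epsilon$ launched with probability proportional to $1/\epsilon$. We also use the count-doubling rule of Jaksch et al. (2010) and exploration by maximal visitation (Jin et al., 2020; Qiao et al., 2022).

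**Non-stationary constrained learning.** The closest works are Ding and Lavaei (2023) and Wei et al. (2023). The former needs the variation budgets, together with strict feasibility or knowledge of the local variation of the constraints. The latter gives model-free algorithms with regret of order $\Delta^{1/3}T^{4/5}$ for a known budget and $\Delta^{1/3}T^{8/9}$ for an unknown one, and controls the signed cumulative violation. For bandits, Liu et al. (2022) treat knapsack constraints with known variation, and Si Salem (2026) gives adaptive guarantees on dynamic regret and cumulative violation. Stradi et al. (2024, 2026) measure non-stationarity by the total distance to a fixed instance, which can be linear in $T$ after one change.

**Signal detection.** Combining a maximum test with a chi-squared test is classical for sparse signals, as is the second-moment method for lower bounds (Baraud, 2002; Ingster and Suslina, 2003). Theorem 4 is analogous to the non-existence of adaptive confidence sets (Nickl and van de Geer, 2013). Our pooled statistic uses a difference-based variance estimate (Rice, 1984).

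## 2 Preliminaries

A CMDP has $S$ states, $A$ actions, horizon $H$, a fixed initial state and $m\ge1$ constraints. There are $d=HSA$ triples $z=(h,s,a)$. Visiting $z$ produces and reveals an outcome
$$y=(r,c_1,\dots,c_m,\mathbf e_{s'}),$$
consisting of a reward $r\in[0,1]$, costs $c_i\in[-1,1]$ and the indicator vector of the next state. In episode $t$, the law of $y$ depends only on $(t,z)$ and has mean $\theta_t(z)$. These laws are unknown and are fixed before the interaction. We call $\theta_t$ the model of episode $t$.

**Policies and values.** Policies are randomized and Markov. Let $\mu_t^\pi(z)$ be the probability that $\pi$ visits $z$ under $\theta_t$. For a fixed model, the vectors $\mu_t^\pi$ form a convex polytope (Altman, 1999). Let $f_t(\pi)\in[0,1]$ be the expected total reward divided by $H$. Let $g_t(\pi)\in[-1,1]$ be the largest of the $m$ expected total costs, divided by $H$. The optimal value is $f_t^*=\max\{f_t(\pi):g_t(\pi)\le0\}$.

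**Assumption 1 (Margin).** For some $\zeta\in[0,1]$, every episode $t$ has a policy with $g_t(\pi)\le-\zeta$.

This policy is unknown and may depend on $t$. The case $\zeta=0$ is plain feasibility.

**Non-stationarity measure.** Let $v_t=\max_z\|\theta_{t+1}(z)-\theta_t(z)\|_1$, which is at most $2m+3$. Define
$$\Delta=\sum_{t<T}v_t,\qquad L=1+\sum_{t<T}\mathbb 1[v_t>0],\qquad \Gamma(\epsilon)=\sum_{t<T}\min\{1,v_t/\epsilon\}.$$
Note that $\Gamma(\epsilon)\le\min\{L,\Delta/\epsilon\}$. For an interval $I$, the quantities $\Delta_I$ and $\Gamma_I(\epsilon)$ restrict the sums to $t$ with $t,t+1\in I$.

**Definition 1 (Dynamic regret).** If $\pi^t$ is the policy played in episode $t$, then
$$\mathrm{Regret}(T)=\sum_{t=1}^T\mathrm{Gap}_t(\pi^t),\qquad \mathrm{Gap}_t(\pi)=[f_t^*-f_t(\pi)]_++[g_t(\pi)]_+ .$$

This upper bounds both the usual dynamic regret and the signed cumulative violation.

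**Notation.** For a failure probability $\delta\in(0,1)$, put
$$n=d(1+m+S),\qquad D=48\,dnHm,\qquad \Lambda=\lceil100\ln(DT/\delta)\rceil .$$
The symbols $\lesssim$ and $\widetilde O$ hide a fixed polynomial in $D$ and $\Lambda$. They hide no dependence on $\zeta$.

## 3 Challenges in Non-Stationary Constrained MDPs

The difficulties already appear in one step.

**Example 1.** Let $H=S=m=1$ and $A=2$. The *safe* action has reward $0$ and cost $-\zeta$. The *risky* action has reward $1$ and a cost in $\{-1,1\}$ with mean $c_t\ge0$. The optimal value is $1$ if $c_t=0$, and $\zeta/(\zeta+c_t)$ otherwise.

First, the optimal value moves much faster than the model. A change of size $\epsilon\le\zeta$ moves it by about $\epsilon/\zeta$. The learner can ignore changes smaller than $\eta$ by overspending its constraint by $\eta$, but this costs $\eta T$. The right slack depends on how often the environment changes.

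Second, that frequency cannot be read off from the detected changes. A change of size $\epsilon$ that lasts fewer than $\epsilon^{-2}$ episodes cannot be detected reliably. Without constraints, $L$ such changes cost at most about $\sqrt{LT}$, so existing multi-scale methods can ignore them. Here they can cost $\sqrt{LT}/\zeta$. To do better, the learner must notice that many such changes have occurred without locating any of them.

## 4 Warm-Up: Known Non-Stationarity Budget

The algorithm estimates a model, commits to a policy, and audits the estimate with probe policies at several accuracies.

### 4.1 Probe Policies

Fix an estimated model $\hat\theta$, with associated $\hat\mu,\hat f,\hat g$. Fix also a *slack* $\eta\in[1/T,1]$ that is a power of two.

- If some policy has $\hat g(\pi)\le\eta$, let $\sigma=0$ and $U=\max\{\hat f(\pi):\hat g(\pi)\le\eta\}$.
- Otherwise, let $\sigma=\min_\pi\hat g(\pi)$ and $U=0$.

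For each *level* $\epsilon\in\{\eta,2\eta,4\eta,\dots,4\}$, define the nonempty set
$$\Pi(\epsilon)=\{\pi:\ \hat g(\pi)\le\sigma+\epsilon,\ \ \hat f(\pi)\ge U-\epsilon\}.$$
For each $z$, take a policy that maximizes $\hat\mu^\pi(z)$ over $\Pi(\epsilon)$. This is a linear program. The *probe* $\pi_\epsilon$ is a policy whose estimated occupancy is the average of these $d$ occupancies. Hence
$$\pi_\epsilon\in\Pi(\epsilon),\qquad \hat\mu^\pi\le d\,\hat\mu^{\pi_\epsilon}\quad\text{for all }\pi\in\Pi(\epsilon).\tag{1}$$

The *error* of $\pi$ in episode $t$ is $\max\{|f_t(\pi)-\hat f(\pi)|,|g_t(\pi)-\hat g(\pi)|\}$. Level $\epsilon$ is *inaccurate* in episode $t$ if some policy in $\Pi(\epsilon)$ has error above $\epsilon/2$. Let $b_t$ be the largest inaccurate level, with $b_t=0$ if there is none.

**Proposition 1.** For every level $\epsilon$ and episode $t$,
$$[g_t(\pi_\epsilon)]_+\le2\epsilon+2b_t,\qquad \mathrm{Gap}_t(\pi_\epsilon)\le4\epsilon+\frac{5b_t}{\max\{\zeta,\eta\}}.$$

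So the margin matters only in episodes with an inaccurate level. Such levels are visible in the data. The *residual* of an episode is the vector in $[-1,1]^n$ whose $z$-component is $\frac12(y-\hat\theta(z))$ if $z$ was visited, and zero otherwise. Its mean under $\pi$ is
$$x_t(\pi)=\Big(\tfrac12\mu_t^\pi(z)\big(\theta_t(z)-\hat\theta(z)\big)\Big)_z .$$

**Proposition 2.** If level $\epsilon$ is inaccurate in episode $t$, then $\|x_t(\pi_\epsilon)\|_\infty>\epsilon/D$. Moreover, $\|x_{t+1}(\pi)-x_t(\pi)\|_\infty\le2Hv_t$ for every $\pi$.

### 4.2 Test Scheduling

Time is divided into *epochs*, and epochs into *phases*. The estimate and the probes stay fixed during a phase.

Let $w_\epsilon$ be the least power of two that is at least $64\Lambda^2D^2/\epsilon^2$. A *lane* is a pair $(\epsilon,w)$, where $\epsilon$ is a level and $w\in\{2,4,8,\dots,w_\epsilon\}$. There are $Q\le\Lambda^2$ lanes. The episodes of a phase are dealt to the lanes cyclically, so tests never interrupt one another.

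The episodes of lane $(\epsilon,w)$ are grouped into consecutive *blocks* of size $w$. Each block is independently *active* with probability $\eta/\epsilon$. The learner plays $\pi_\epsilon$ in an active block and $\pi_\eta$ in an inactive one.

When an active block ends, let $X_1,\dots,X_w$ be the values of one residual coordinate in that block. For each coordinate, compute
$$Z=w^{-1/2}(X_1+\dots+X_w).$$
The **single-block test** raises an alarm if $w=w_\epsilon$ and $|Z|\ge3\Lambda$ for some coordinate. The lanes with $w<w_\epsilon$ are needed only in Section 5.

> **Algorithm 1: Commit and Audit with Fixed Slack.** Input: $T,\delta,\eta$.
>
> 1. Start an epoch by discarding all data.
> 2. Start a phase. Let $N(z)$ be the number of visits to $z$ so far in this epoch. Let $\hat\theta(z)$ be their average outcome, or any valid outcome if $N(z)=0$. Compute the probes.
> 3. Play according to the schedule. After each episode:
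>    - if there is an alarm, go to Line 1;
>    - otherwise, if some $z$ has been visited $\max\{1,N(z)\}$ times in this phase, go to Line 2.

**Theorem 1.** With probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{Regret}(T)\lesssim\eta T+\frac{\min\{L,\ 1+\Delta/\eta\}}{\eta\max\{\zeta,\eta\}}.$$

**Corollary 1.** With $1/0=\infty$, define
$$\eta_L=\min\Big\{\sqrt{\tfrac{L}{\zeta T}},\big(\tfrac LT\big)^{1/3}\Big\},\qquad \eta_\Delta=\min\Big\{\big(\tfrac{\Delta}{\zeta T}\big)^{1/3},\big(\tfrac\Delta T\big)^{1/4}\Big\}.$$
Taking $\eta_L$ as the slack, rounded up to a power of two, gives $\mathrm{Regret}(T)\lesssim\eta_LT$. For $1\le\Delta\le T$, taking $\eta_\Delta$ in the same way gives $\mathrm{Regret}(T)\lesssim\eta_\Delta T$.

These are the first two rows of Table 1. They are tight.

**Theorem 2.** Let $T\ge64$ and $\zeta\in[0,1]$. For $3\le L\le T$, every algorithm has expected regret $\Omega(\eta_LT)$ on some instance of Example 1 with at most $L$ segments. For $1\le\Delta\le T$, every algorithm has expected regret $\Omega(\eta_\Delta T)$ on some instance with variation at most $\Delta$. The constants are absolute.

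## 5 Unknown Non-Stationarity Budget

We now let the slack grow with the number of alarms. We also add a test that reacts to many small changes.

### 5.1 Pooled Tests

For each completed active block and each coordinate, compute
$$Y=\min\{Z^2,\Lambda\}-\frac1w\sum_{i=1}^{w/2}(X_{2i}-X_{2i-1})^2\ \in[-2,\Lambda].$$
The second term removes the unknown noise variance, so $Y$ estimates the squared mean of $Z$.

Suppose a lane has completed $k\ge1$ active blocks in the current phase. The **pooled test** raises an alarm if, for some coordinate, their $k$ values of $Y$ sum to at least $3\Lambda^2\sqrt k$. This test runs in every lane.

The next lemma describes what both tests guarantee. For a phase $I$, let $F_I(\epsilon)$ be the number of its episodes in which level $\epsilon$ is inaccurate.

**Lemma 1.** With probability at least $1-\delta$, the following hold for all phases $I$ and levels $\epsilon$, where $\eta$ is the slack of $I$.

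(a) If $\epsilon_t$ is the level played in episode $t$, then $\sum_{t\in I}\epsilon_t\lesssim\eta|I|+1/\eta$.

(b) If an epoch $J$ ends with an alarm, then $|J|\Delta_J^2>1$. If it is a single-block alarm, then also $\Delta_J\gtrsim\eta$.

(c) $\epsilon F_I(\epsilon)\lesssim\Gamma_I(\epsilon)/\epsilon+1/\eta$.

(d) If pooled tests are used, then for every lane $(\epsilon,w)$,
$$\epsilon F_I(\epsilon)\lesssim\epsilon w\,\Gamma_I(\epsilon)+\sqrt{\frac{|I|}{\eta\epsilon w}}+\frac{\Delta_I}{\epsilon w}+\frac1\eta .$$

### 5.2 Main Algorithm

> **Algorithm 2: Commit and Audit with Pooled Tests.** Input: $T$, $\delta$ and $C\ge1$.
>
> Run Algorithm 1 with both single-block and pooled tests. In the $e$-th epoch, let $\eta$ be the least power of two that is at least $\min\{1,C\sqrt{e/T}\}$.

**Theorem 3.** Let $M=\min\{L,\ 1+\Delta^{2/3}T^{1/3}\}$. With probability at least $1-\delta$, Algorithm 2 satisfies
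$$\mathrm{Regret}(T)\lesssim\Big(C+\frac1{\zeta\sqrt C}\Big)\sqrt{MT},\qquad \sum_{t=1}^T[g_t(\pi^t)]_+\lesssim C\sqrt{MT}.$$
In particular, $C=\zeta^{-2/3}$ gives
$$\mathrm{Regret}(T)\lesssim\zeta^{-2/3}\min\big\{\sqrt{LT},\ \sqrt T+\Delta^{1/3}T^{2/3}\big\}.$$
The choice $C=1$ uses none of $L,\Delta,\zeta$ and gives the same bound with $\zeta^{-1}$ in place of $\zeta^{-2/3}$.

*Remark 1.* The critical level is $u=\sqrt{M/T}$. Inaccuracy below $u/\sqrt C$ is cheap, and inaccuracy above $u\sqrt C$ is controlled by single-block tests. Pooled tests cover the range in between. They are the source of the factor $1/\sqrt C$.

### 5.3 The Price of Adaptation

**Theorem 4.** Consider algorithms for Example 1 that know $T$ and $\zeta$.

(a) Let $\zeta\in(0,1]$, $T\ge2^{16}\zeta^{-4}$ and $C\ge1$. If $\mathbb E[\mathrm{Regret}(T)]\le C\sqrt{LT}$ on every instance, then $C\ge\zeta^{-2/3}/210$.

(b) Let $\zeta=0$ and $0<B\le T/16$. Suppose $\mathbb E\sum_tg_t(\pi^t)\le B$ on every stationary instance. Then some instance with $L\le64B+1$ and $\Delta\le64B$ has $\mathbb E\sum_t(f_t^*-f_t(\pi^t))\ge T/4$.

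*Remark 2.* In part (a), $C$ may depend on $T$ and $\zeta$. For $\zeta=16T^{-1/4}$, comparison with Corollary 1 shows that not knowing $L$ costs a factor $T^{1/24}$, up to logarithms. Part (b) rules out every margin-free bound $\widetilde O(T^b+L^aT^{1-a})$ or $\widetilde O(T^b+\Delta^aT^{1-a})$ with $a>0$ and $b<1$. It does so even when cancellation is allowed.

## 6 Conclusions

Non-stationary CMDPs with a Slater margin can be learned at the optimal rate without knowing the budget. The optimal factor in front of $\sqrt{LT}$ is $\zeta^{-1/2}$ when $L$ is known and $\zeta^{-2/3}$ when it is not.

Several questions remain open. We do not know whether $\zeta^{-2/3}$ is attainable when the margin is unknown, or whether it can be improved for an adaptive guarantee stated in $\Delta$ alone. The optimal dependence on $S$, $A$ and $H$ is also undetermined.

## Appendix A. Omitted Proofs for the Probes

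### A.1 Proof of Proposition 1

Write $b=b_t$, $\ell=\max\{b,\eta/2\}$ and $\psi=b/\max\{\zeta,\eta\}$, so that $\psi\ge b$. Errors are at most $2$, so level $4$ is accurate. Thus $2\ell$ is a level, and all levels from $2\ell$ upward are accurate.

**Claim.** Every policy with $g_t(\pi)\le0$ and $f_t(\pi)\ge U$ has error at most $\ell$.

Indeed, every policy lies in $\Pi(4)$. If such a policy $\pi$ lies in $\Pi(\epsilon')$ for an accurate level $\epsilon'$, then $\hat g(\pi)\le\epsilon'/2$ and $\hat f(\pi)\ge U-\epsilon'/2$. Descending through the levels gives $\pi\in\Pi(2\ell)$, which proves the claim.

If $\sigma>0$, then $\sigma>\eta$ and $U=0$. The claim applied to any feasible policy gives $\sigma\le\ell$. Hence $\sigma\le b$ in all cases.

We next show that
$$f_t^*\le U+\ell+\psi.\tag{2}$$
Let $\pi^*$ be optimal in episode $t$. Recall that $\hat g(\pi)\le\eta$ implies $\hat f(\pi)\le U$.

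- *Case $b=0$.* Assume $f_t^*\ge U$, since otherwise (2) holds. The claim gives $\hat g(\pi^*)\le\eta/2$. Hence $\hat f(\pi^*)\le U$ and $f_t^*\le U+\ell$.
- *Case $b>0$ and $b\ge\zeta$.* Since also $b\ge\eta$, we have $\psi\ge1\ge f_t^*$.
- *Case $0<b<\zeta$.* Here $\psi=b/\zeta<1$. Mix the true occupancy of $\pi^*$ with that of the policy in Assumption 1, giving the latter weight $\psi$. The resulting policy $\pi'$ has $g_t(\pi')\le-b$ and $f_t(\pi')\ge f_t^*-\psi$. If $f_t(\pi')<U$, then (2) holds. Otherwise the claim gives $\hat g(\pi')\le0$. Hence $\hat f(\pi')\le U$ and $f_t(\pi')\le U+\ell$, which gives (2).

Finally, $\pi_\epsilon\in\Pi(\max\{\epsilon,2\ell\})$, so its error is at most $\max\{\epsilon/2,\ell\}\le\epsilon/2+b$. Therefore
$$g_t(\pi_\epsilon)\le\sigma+\tfrac32\epsilon+b\le2\epsilon+2b,\qquad f_t^*-f_t(\pi_\epsilon)\le\ell+\psi+\tfrac32\epsilon+b\le2\epsilon+2b+\psi .$$
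Adding the two bounds and using $b\le\psi$ completes the proof. ∎

### A.2 Proof of Proposition 2

Fix a policy and two models $\theta,\theta'$, with occupancies $\mu,\mu'$. Let $\xi(z)=\|\theta(z)-\theta'(z)\|_1\le2m+3$. Writing $\mu_h$ for the occupancy at step $h$,
$$\|\mu_{h+1}-\mu'_{h+1}\|_1\le\|\mu_h-\mu_h'\|_1+\sum_{z\text{ at step }h}\mu(z)\xi(z).$$
Since $\mu_1=\mu_1'$, this gives
$$\|\mu_h-\mu_h'\|_1\le\langle\mu,\xi\rangle\quad\text{for all }h.\tag{3}$$
For the mean rewards $r,r'$ we have $H(f-f')=\langle\mu,r-r'\rangle+\langle\mu-\mu',r'\rangle$. The same identity holds for each cost. So $|f-f'|$ and $|g-g'|$ are at most $2\langle\mu,\xi\rangle$. These bounds also hold with the two models exchanged.

Take the models $\hat\theta$ and $\theta_t$. By (1) and (3), the error of any $\pi\in\Pi(\epsilon)$ is at most
$$2\langle\hat\mu^\pi,\xi\rangle\le2d\langle\hat\mu^{\pi_\epsilon},\xi\rangle\le2d\big(1+H(2m+3)\big)\langle\mu_t^{\pi_\epsilon},\xi\rangle\le24\,dHm\,\|x_t(\pi_\epsilon)\|_1\le\frac D2\|x_t(\pi_\epsilon)\|_\infty .$$
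This proves the first statement.

For the models $\theta_t$ and $\theta_{t+1}$, (3) gives $|\mu_{t+1}^\pi(z)-\mu_t^\pi(z)|\le Hv_t$. So each coordinate of $x_t(\pi)$ moves by at most $\frac12(2Hv_t+v_t)\le2Hv_t$. ∎

## Appendix B. Omitted Proofs for the Upper Bounds

### B.1 The Good Event

Condition on the history at the start of a phase. Imagine that the phase continues until episode $T$, so that the real phase is an initial segment of this run. Given which blocks are active, the episodes of the run are independent.

Fix a lane $(\epsilon,w)$ and a coordinate. We use the following notation.

- $p=\eta/\epsilon$ is the activation probability.
- $x_t$ is the chosen coordinate of $x_t(\pi_\epsilon)$.
- $a_j$ indicates that block $j$ is active, and $k_j=a_1+\dots+a_j$.
- $\bar Z_j$ and $\bar Y_j$ are the means of $Z_j$ and $Y_j$ given that block $j$ is active.

The $j$-th *frame* is the $j$-th group of $Qw$ consecutive episodes of the phase. It contains block $j$. A frame is *rough* if its variation is at least $\epsilon/(4HD)$. It is *marked* if it is not rough and contains an episode with $|x_t|>\epsilon/D$. By Proposition 2, $x_t$ moves by less than $\epsilon/(2D)$ within a marked frame. Hence
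$$|\bar Z_j|\ge\frac{\sqrt w\,\epsilon}{2D}\quad\text{if frame $j$ is marked.}\tag{4}$$
The means and the set of marked frames are determined at the start of the phase, because the environment is fixed in advance.

The good event requires the following for all phases, lanes, coordinates and $j\le T$. In E2–E5, only blocks and frames that end by episode $T$ are considered.

- **E1.** $k_j\le2pj+\Lambda$.
- **E2.** $|Z_j-\bar Z_j|\le\sqrt\Lambda$ if block $j$ is active.
- **E3.** If there are at least $\lceil\Lambda/p\rceil$ marked frames, one of the first $\lceil\Lambda/p\rceil$ has an active block.
- **E4.** $\big|\sum_{i\le j}a_i(Y_i-\bar Y_i)\big|\le\Lambda^2\sqrt{k_j}$.
- **E5.** $\big|\sum_{i\le j}(a_i-p)\bar Y_i\big|\le\Lambda^2(\sqrt{pj}+1)$.

It also requires two properties of the real run, for every $z$.

- **E6.** Over any $N$ consecutive visits to $z$, each coordinate of $y-\theta_t(z)$ has average at most $\sqrt{\Lambda/N}$ in absolute value.
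- **E7.** Over any interval, $\sum_t\mu_t^{\pi^t}(z)$ is at most $\Lambda$ plus twice the number of visits to $z$.

E1 is a Chernoff bound, and E3 follows from $(1-p)^{\Lambda/p}\le e^{-\Lambda}$. E2 and E4 follow from Hoeffding's inequality, conditionally on the $a_i$. E5 follows from Bernstein's inequality with $|\bar Y_i|\le\Lambda$, and E6 from the Azuma–Hoeffding inequality. E7 follows from Markov's inequality for the supermartingale $\exp\sum_t\big((1-e^{-1})\mu_t^{\pi^t}(z)-\mathbb 1[z\text{ visited}]\big)$.

Each individual statement fails with probability at most $2e^{-\Lambda/2}$. Each of the seven kinds has at most $n\Lambda^2T^2$ instances. So the total failure probability is at most $14n\Lambda^2T^2e^{-\Lambda/2}\le\delta$. We work on the good event for the rest of this appendix.

### B.2 Single Phase Analysis

**Lemma 2.** Every block satisfies $\bar Y_j\le\bar Z_j^2$. If frame $j$ ends by episode $T$ and has variation $\Delta_j$, then
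$$\bar Y_j\ge\min\{\bar Z_j^2,1\}-\frac{4H\Delta_j}w-\frac1T .$$

*Proof.* Drop the index $j$, and let $\bar X_i=\mathbb EX_i$. The $X_i$ are independent, so their variances cancel:
$$\bar Y=\bar Z^2-\frac1w\sum_{i=1}^{w/2}(\bar X_{2i}-\bar X_{2i-1})^2-\mathbb E[Z^2-\Lambda]_+ .$$
This gives the upper bound. By Proposition 2, the sum is at most $2\sum_i|\bar X_{2i}-\bar X_{2i-1}|\le4H\Delta_j$. Hoeffding's inequality gives $\mathbb P(|Z-\bar Z|>s)\le2e^{-s^2/2}$.

If $\bar Z^2\le\Lambda/4$, then $\mathbb E[Z^2-\Lambda]_+\le2we^{-\Lambda/8}\le1/T$, since $Z^2\le w\le T$. This gives the lower bound.

If $\bar Z^2>\Lambda/4$, then $Z^2\ge\Lambda/16$ with probability at least $1/2$. The definition of $Y$ then gives $\bar Y\ge\Lambda/32-2\ge1$. ∎

*Proof of Lemma 1.* Every lane satisfies $w\epsilon^2\lesssim1$, and hence $w\epsilon\lesssim1/\eta$.

**(a)** Inactive blocks contribute at most $\eta|I|$. Lane $(\epsilon,w)$ starts at most $|I|/w+1$ blocks. By E1, its active blocks contribute at most
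$$w\epsilon\big(2p(|I|/w+1)+\Lambda\big)\lesssim\eta|I|+1/\eta .$$
Sum over the lanes.

**(b)** Consider the last phase of $J$ and a coordinate belonging to $z$. Put $N^+=\max\{1,N(z)\}$. By E6, this coordinate of $\theta_t(z)-\hat\theta(z)$ is at most $\sqrt{\Lambda/N^+}+\Delta_J$ in absolute value throughout the phase. For $N(z)=0$ this holds because $\sqrt\Lambda\ge2$. So the squared mean of the residual coordinate in episode $t$ is at most
$$\tfrac12\big(\mu_t^{\pi^t}(z)\Lambda/N^++\Delta_J^2\big).$$

The phase visits $z$ at most $N^+$ times, so E7 gives $\sum_t\mu_t^{\pi^t}(z)\le2N^++\Lambda$. By Cauchy–Schwarz, $\bar Z_j^2$ is at most the sum of the squared means in block $j$. Therefore any $k$ completed active blocks of a lane satisfy
$$\sum\bar Z_j^2\le\Lambda^2+kw\Delta_J^2.\tag{5}$$

If $w\Delta_J^2\le1$, then (5) and E2 give $|Z_j|\le\sqrt{\Lambda^2+1}+\sqrt\Lambda<3\Lambda$. So a single-block alarm at level $\epsilon$ implies $w_\epsilon\Delta_J^2>1$. Both conclusions follow, since $w_\epsilon\le|J|$ and $w_\epsilon\lesssim\eta^{-2}$.

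If $|J|\Delta_J^2\le1$, then (5), Lemma 2 and E4 bound every pooled sum by $\Lambda^2+1+\Lambda^2\sqrt k<3\Lambda^2\sqrt k$. So there is no pooled alarm.

**A bound used for (c) and (d).** Fix a lane $(\epsilon,w)$ and let $j=\lfloor(|I|-1)/(Qw)\rfloor$. The first $j$ frames end before the last episode of $I$, so they raised no alarm. They cover all but at most $Qw$ episodes of $I$.

Each rough frame contributes at least $1/(4HD)$ to $\Gamma_I(\epsilon)$. By Proposition 2, every other frame in which level $\epsilon$ is ever inaccurate is marked for some coordinate. Let $R$ be the largest number, over coordinates, of marked frames among the first $j$. Then
$$\epsilon F_I(\epsilon)\le\epsilon Qw\big(1+4HD\,\Gamma_I(\epsilon)+nR\big)\lesssim\frac1\eta+\epsilon w\,\Gamma_I(\epsilon)+\epsilon wR.\tag{6}$$

**(c)** Take $w=w_\epsilon$. By (4) and E2, an active block in a marked frame has $|Z|\ge4\Lambda-\sqrt\Lambda\ge3\Lambda$, so it raises an alarm. Hence E3 gives $R<\lceil\Lambda/p\rceil\lesssim\epsilon/\eta$. Substitute this and $w\lesssim\epsilon^{-2}$ into (6).

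**(d)** Take the coordinate that attains $R$. There was no pooled alarm, so $\sum_{i\le j}a_iY_i\le3\Lambda^2\sqrt{k_j}$. By E4, E5 and E1,
$$p\sum_{i\le j}\bar Y_i\le4\Lambda^2\sqrt{k_j}+\Lambda^2(\sqrt{pj}+1)\lesssim\sqrt{pj}+1 .$$
By (4) and $w\epsilon^2\lesssim1$, every marked frame has $\min\{\bar Z_i^2,1\}\gtrsim w\epsilon^2$. Lemma 2 and $j\le|I|/w$ now give
$$Rw\epsilon^2\lesssim\sqrt{\frac{|I|}{pw}}+\frac1p+\frac{\Delta_I}w .$$
Divide by $\epsilon$, use $p=\eta/\epsilon$, and substitute into (6). ∎

Two consequences are used below. First, each phase other than the last of its epoch either visits some $z$ for the first time in the epoch or doubles its count. So an epoch has at most $1+d(1+\log_2T)\lesssim1$ phases. Second, Proposition 1 and Lemma 1(a) give
$$\sum_{t\in I}\mathrm{Gap}_t(\pi^t)\lesssim\eta|I|+\frac1\eta+\frac1{\max\{\zeta,\eta\}}\sum_\epsilon\epsilon F_I(\epsilon).\tag{7}$$
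The violation $\sum_{t\in I}[g_t(\pi^t)]_+$ satisfies the same bound without the factor $1/\max\{\zeta,\eta\}$.

### B.3 Proof of Theorem 1 and Corollary 1

Let $K=\min\{L,1+\Delta/\eta\}$. By Lemma 1(b), each epoch that ends with an alarm contains a change and has variation $\gtrsim\eta$. So the total number of phases is $\lesssim K$.

Also $\Gamma(\epsilon)\le K$ for every level. Lemma 1(c) therefore gives $\sum_I\epsilon F_I(\epsilon)\lesssim K/\eta$. Summing (7) over phases proves the theorem.

For the corollary, the definitions give $\eta_L^2\max\{\zeta,\eta_L\}\ge L/T$ and $\eta_\Delta^3\max\{\zeta,\eta_\Delta\}\ge\Delta/T$. These inequalities survive rounding up. When $\Delta\ge1$ we also have $1+\Delta/\eta\le2\Delta/\eta$. So in both cases the second term of Theorem 1 is at most $2\eta T$. ∎

### B.4 Proof of Theorem 3

Gaps are at most $2$, so we may assume $C^2M\le T$. Put
$$u=\sqrt{M/T},\qquad G=\sqrt{MT/C}=Tu/\sqrt C .$$
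If $M=L$, then $\Gamma(\epsilon)\le M$ and $\Delta\le(2m+3)M$. Otherwise $\Delta\le M^{3/2}T^{-1/2}=Mu$. In both cases,
$$\Gamma(\epsilon)\le M\max\{1,u/\epsilon\},\qquad\Delta\lesssim M.\tag{8}$$

**Number of epochs.** By Lemma 1(b), each epoch $J$ that ends with an alarm contains a change and has $|J|^{1/3}\Delta_J^{2/3}>1$. By Hölder's inequality, the number of alarms is at most $\min\{L-1,T^{1/3}\Delta^{2/3}\}$. So there are at most $M$ epochs, and every slack used satisfies $\eta\le2Cu$.

**Phases with a given slack.** Fix one of the at most $\Lambda$ values of $\eta$. An epoch with this slack has index at most $\eta^2T/C^2$. So the number $P$ of phases with this slack satisfies
$$P\lesssim\frac{\eta^2T}{C^2},\qquad \frac P\eta\lesssim\frac{Tu}C\le G.\tag{9}$$
Fix a level $\epsilon$, and let $W=\sum_I\epsilon F_I(\epsilon)$, summed over these phases. We show that $W\lesssim G$.

*Case $\epsilon\le u/\sqrt C$.* Here $W\le\epsilon T\le G$.

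*Case $\epsilon\ge u\sqrt C$.* Lemma 1(c), (8) and (9) give $W\lesssim M/\epsilon+G\le2G$.

*Case $u/\sqrt C<\epsilon<u\sqrt C$.* Let $w$ be the power of two in $[2/(Cu^2),\,4/(Cu^2))$. Then $2\le w\le4/\epsilon^2\le w_\epsilon$, so $(\epsilon,w)$ is a lane. Summing Lemma 1(d) and applying Cauchy–Schwarz,
$$W\lesssim\epsilon w\,\Gamma(\epsilon)+\sqrt{\frac{PT}{\eta\epsilon w}}+\frac\Delta{\epsilon w}+G .$$
We bound the first three terms using (8), (9), $\eta\le\epsilon$ and $C^2M\le T$:
$$\epsilon w\,\Gamma(\epsilon)\le wMu\sqrt C\le4G,$$
$$\sqrt{\frac{PT}{\eta\epsilon w}}\lesssim\frac T{C\sqrt w}\le G,$$
$$\frac\Delta{\epsilon w}\lesssim C^{3/2}Mu\le G .$$
So $W\lesssim G$ in this case too.

Summing (7) over the phases with this slack bounds their regret by
$$\lesssim\ \eta T+\frac P\eta+\frac G\zeta\ \lesssim\ \Big(C+\frac1{\zeta\sqrt C}\Big)\sqrt{MT}.$$
Their violation is $\lesssim\eta T+G\lesssim C\sqrt{MT}$. Summing over the values of $\eta$ completes the proof. ∎

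## Appendix C. Omitted Proofs for the Lower Bounds

In Example 1, we reveal the draw of the risky cost after every episode, which can only help the learner. Let $p_t$ be the probability that $\pi^t$ takes the risky action.

For $0<\epsilon\le1/4$, put
$$\lambda=\max\{\zeta,\epsilon\},\qquad\beta=\frac\epsilon{4\lambda},\qquad w=\Big\lfloor\frac1{8\epsilon^2}\Big\rfloor\ge\frac1{16\epsilon^2}.$$
Call episode $t$ *bold* if $p_t\ge1-\beta$. Two facts drive the proofs.

- If $t$ is bold and $c_t=\epsilon$, then $\mathrm{Gap}_t\ge(1-\beta)\epsilon-\beta\zeta\ge\epsilon/2$.
- If $t$ is not bold and $c_t=0$, then $\mathrm{Gap}_t\ge\beta$.

The *$(K,q)$-prior* divides the first $Kqw$ episodes into $K$ groups, each made of $q$ blocks of length $w$. In each group, independently, one uniformly random block is *free* and has $c_t=0$. All other episodes have $c_t=\epsilon$. Every such instance has at most $2K+1$ segments and variation at most $2K\epsilon$.

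Consider the likelihood ratio of a free block to a non-free one. Under the non-free law, its second moment is
$$\kappa=(1-\epsilon^2)^{-w}\le e^{2/15}<1.15 .$$
So the two laws of a block are within total variation $\frac12\sqrt{\kappa-1}\le1/5$.

### C.1 Proof of Theorem 2

For an integer $1\le K\le T/64$, let
$$\epsilon=\epsilon(K)=\min\big\{\sqrt{K/(\zeta T)},\ (K/T)^{1/3}\big\}.$$
Then $\epsilon\le1/4$ and $\lambda\epsilon^2=K/T$. Take $q=\lceil2/\lambda\rceil\le3/\lambda$, so that $T/8\le Kqw\le3T/8$. Draw the instance from the $(K,q)$-prior.

Let $t$ lie in one of the first $\lfloor q/2\rfloor$ blocks of a group. Its block is free with probability $1/q\ge\lambda/3$. The free block of its group comes later with probability at least $1/2$. Under these two conditionings, the laws of the draws before $t$ differ only within the current block. Hence the two conditional probabilities that $t$ is bold differ by at most $1/5$, and
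$$\mathbb E[\mathrm{Gap}_t]\ge\tfrac45\min\{\lambda\beta/3,\ \epsilon/4\}=\epsilon/15 .$$
There are at least $T/24$ such episodes. So some instance has expected regret at least $\epsilon T/360$.

For the budget $L$, take $K=\min\{\lfloor(L-1)/2\rfloor,\lfloor T/64\rfloor\}$. Then $K\ge L/128$, so $\epsilon=\Omega(\eta_L)$.

For the budget $\Delta$, take the largest $K\le T/64$ with $2K\epsilon(K)\le\Delta$. The value $K=1$ qualifies. If $K=\lfloor T/64\rfloor$, then $\epsilon=\Omega(1)$. Otherwise $\Delta<2(K+1)\epsilon(K+1)\le6K\epsilon(K)$. This gives $\lambda\epsilon^3\ge\Delta/(6T)$, so $\epsilon=\Omega(\eta_\Delta)$. ∎

### C.2 Proof of Theorem 4

**(a)** We may assume $C\le\zeta^{-2/3}$. Let $\epsilon=64C/\sqrt T$. Then $\epsilon\le\zeta/4$, so $\lambda=\zeta$. Let $q=\lfloor\sqrt{T/w}\rfloor$ and $T'=q^2w$. We have
$$T/4\le T'\le T,\qquad 1\le q\le4\epsilon\sqrt T=256\,C .$$

Let $\mathbb P_0$ be the law of the interaction when $c_t\equiv\epsilon$. The assumed guarantee with $L=1$ gives
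$$\sum_{t\le T'}\mathbb P_0(t\text{ is bold})\le\frac{2C\sqrt T}\epsilon=\frac T{32}\le\frac{T'}8 .$$

Now use the $(q,q)$-prior. For $t\le T'$, let $\mathbb P_t$ be the law of the interaction given that the block containing $t$ is free. The ratio $d\mathbb P_t/d\mathbb P_0$ is a product over groups, and its factors are independent under $\mathbb P_0$. The factor of the group containing $t$ has second moment $\kappa$. Each other factor is an average of $q$ independent variables with mean $1$ and second moment $\kappa$. Therefore
$$\mathbb E_0\Big[\Big(\frac{d\mathbb P_t}{d\mathbb P_0}\Big)^2\Big]=\kappa\Big(1+\frac{\kappa-1}q\Big)^{q-1}\le\kappa e^{\kappa-1}\le2 .$$

By Cauchy–Schwarz, $\mathbb P_t(t\text{ is bold})\le\sqrt{2\,\mathbb P_0(t\text{ is bold})}$. By concavity, the average of the left side over $t\le T'$ is at most $1/2$. Each such episode is free with probability $1/q$. So the expected regret under the prior is at least
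$$\frac\beta q\cdot\frac{T'}2\ \ge\ \frac\epsilon{4\zeta}\cdot\frac1{4\epsilon\sqrt T}\cdot\frac T8\ =\ \frac{\sqrt T}{128\,\zeta}.$$

Every instance in the prior has $L\le2q+1\le513\,C$. The guarantee thus forces $C\sqrt{513\,C}\ge1/(128\zeta)$, which gives $C\ge\zeta^{-2/3}/210$.

**(b)** Let $\epsilon=2B/T$. On the stationary instance $c_t\equiv\epsilon$ we have $g_t(\pi^t)=\epsilon p_t$. Hence $\mathbb E\sum_tp_t\le T/2$.

Now draw each $c_t\in\{0,1\}$ independently with mean $\epsilon$. The revealed costs are again independent signs with mean $\epsilon$, so $\mathbb E\sum_tp_t\le T/2$ still holds. Since $f_t^*=1-c_t$,
$$\mathbb E\sum_t\big(f_t^*-f_t(\pi^t)\big)\ge T/2-2B\ge3T/8 .$$

By Markov's inequality, $\sum_tc_t>32B$ has probability at most $1/16$. This event contributes at most $T/16$ to the expectation. So some fixed sequence with $\sum_tc_t\le32B$ has $\mathbb E\sum_t(f_t^*-f_t(\pi^t))\ge5T/16$. That sequence has $L\le64B+1$ and $\Delta\le64B$. ∎
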